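# Lower bounds on the training error of Caputo fractional-order BP for logistic classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wen, Gou, Ye and Chen (2017) train a neural network with Caputo gradients of order $\alpha\in(0,1)$, taking the smallest weight as the lower terminal. They prove convergence for bounded weights and give no rate. We bound the possible rate for batch training of logistic networks with one hidden layer, on every training set whose targets lie in $\{0,1\}$ and include a $0$. For $\alpha\ge 7/9$, the squared error $E_k$ after $k$ steps is never $o(k^{-\alpha})$, whatever the width, initial weights and constant learning rate. The same holds for every $\alpha$ under a sufficient-decrease condition. If $E_k\to0$ and the weights grow more slowly than every power of $1/E_k$, then $E_k\ge k^{-\alpha-o(1)}$ for all large $k$. A two-sample example attains the rate $k^{-\alpha}$, with a constant within a factor of 9 of the lower bound. In contrast, every run of ordinary BP that tends to zero error under either condition has $E_k=O(1/k)$.

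**Keywords:** Fractional calculus; Backpropagation; Caputo derivative; Convergence rate; Lower bound

## 1. Introduction

Fractional gradient methods replace the derivative in steepest descent by a derivative of non-integer order (Pu et al., 2015). Wang et al. (2017) applied this idea to backpropagation (BP), using the Caputo derivative with the smallest weight as lower terminal. For bounded weights and a small learning rate, they proved that the error decreases and the fractional gradient tends to zero. In their MNIST experiments, orders near $7/9$ performed best and outperformed ordinary BP. Related schemes have since been proposed for deep and convolutional networks (Bao, Pu, & Zhang, 2018; Sheng, Wei, Chen, & Wang, 2020).

Later theory has mostly concerned other terminals. With a fixed terminal, the limit can differ from the true minimizer (Wei, Kang, Yin, & Wang, 2020). With the previous iterate as terminal, Chen, Wei, and Wang (2019) argued qualitatively that orders below one are slow near a minimizer. Wahab, Khan, Naseem, and Ye (2021) questioned the claimed advantages of fractional least-mean-squares methods. For adaptive terminals, Shin, Darbon, and Karniadakis (2023) and Aggarwal (2024) proved upper bounds on the error. Hai and Rosenfeld (2019) excluded exponential convergence for a different model, in which the time derivative is fractional.

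For ordinary gradient descent on separable classification data, the typical behavior is a loss of order $1/k$ with logarithmically growing weights (Soudry et al., 2018; Lyu & Li, 2020; Cai et al., 2024). Lower bounds of order $1/k$ are known for monotone runs on particular training sets (Wu et al., 2024; Cai et al., 2024). We know of no earlier lower bound on the rate at which the algorithm of Wang et al. can reduce the training error.

With targets $0$ and $1$, bounded weights keep the error away from zero. The natural improvement of the theorem of Wang et al. would therefore allow unbounded weights and give a rate at least as good as that of ordinary BP. We show how far such an improvement can go, for logistic networks and binary targets that include a $0$. Our contributions are the following.

1. **A lower bound on every such training set.** The error is not $o(k^{-\alpha})$. This needs no assumption on the run when $\alpha\ge7/9$, and sufficient decrease otherwise. The constant is explicit and does not depend on the data.
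2. **A bound at every late iteration.** If $E_k\to0$ and the weights grow subpolynomially in $1/E_k$, then $E_k\ge k^{-\alpha-o(1)}$. Under the same hypothesis, ordinary BP has $E_k=O(1/k)$.
3. **An example with an exact rate.** For every order and learning rate, $k^\alpha E_k$ converges to an explicit positive constant on a two-sample problem, for an open set of initial weights.

The obstruction comes from the choice of terminal. Hidden outputs are positive, so fitting a target $0$ requires the smallest weight to tend to $-\infty$. But the algorithm never moves the smallest weight. The minimum falls only when another weight jumps past it, and a weight with partial derivative $g$ can jump past by at most a constant times $g^{1/\alpha}$.

Sections 2 and 3 describe the derivative and the algorithms. Section 4 states the general results, Section 5 gives the example, and Section 6 concludes. All proofs are in the Appendix.

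## 2. Fractional-order derivative

**Definition 2.1** (*Caputo derivative*). For $0<\alpha<1$ and $t\ge c$,

$$
{}_cD_t^\alpha f(t)=\frac1{\Gamma(1-\alpha)}\int_c^t(t-s)^{-\alpha}f'(s)\,ds .
$$

The number $c$ is the *lower terminal*. If $f$ is affine, then

$$
{}_cD_t^\alpha f(t)=\frac{(t-c)^{1-\alpha}}{\Gamma(2-\alpha)}\,f'(t). \tag{1}
$$

## 3. Algorithm description

The network has $p$ inputs, $n$ hidden neurons and one output. All activations are $\sigma(t)=1/(1+e^{-t})$. The output weights are $\mathbf u\in\mathbb R^n$, the hidden weights are $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^p$, and $\mathbf w=(w_a)$ lists all of them.

Throughout, the training set $\{(\mathbf x^j,O^j)\}_{j=1}^J$ has **targets $O^j\in\{0,1\}$, at least one of which is $0$**. The inputs are arbitrary. The error is

$$
E(\mathbf w)=\frac12\sum_{j=1}^J\big(O^j-\sigma(\zeta^j)\big)^2,\qquad
\zeta^j=\sum_{i=1}^n u_i\,\sigma(\mathbf v_i\cdot\mathbf x^j). \tag{2}
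$$

We write $E_k=E(\mathbf w^k)$.

### 3.1. Ordinary BP

With learning rate $\eta>0$, the iteration is

$$
\mathbf w^{k+1}=\mathbf w^k-\eta\nabla E(\mathbf w^k). \tag{3}
$$

### 3.2. Caputo fractional-order BP

Wang et al. apply (1) to the affine input of each neuron and multiply by the ordinary derivative of $E$ with respect to that input. Their equations (14), (15), (20) and (24) give

$$
w_a^{k+1}=w_a^k-\frac{\eta\,(w_a^k-c_k)^{1-\alpha}}{\Gamma(2-\alpha)}\,\partial_aE(\mathbf w^k),
\qquad c_k=\min_a w_a^k. \tag{4}
$$

We take (4) as the definition of the algorithm, so no fractional chain rule is needed.

A weight equal to $c_k$ does not move at step $k$. Hence $c_k$ is nonincreasing, and is also the minimum over all iterates so far. The definition of Wang et al. can alternatively be read as a single constant lying below all past and future weights. Under that reading, Lemma A.1(a) keeps the error above a positive constant, and our lower bounds on the error are immediate.

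## 4. Main results

Let $Q_k=-\nabla E(\mathbf w^k)\cdot(\mathbf w^{k+1}-\mathbf w^k)\ge0$. We use two conditions on a run.

**(D)** There is $\rho\in(0,1]$ such that $E_k-E_{k+1}\ge\rho Q_k$ for all large $k$.

**(G)** $E_k\to0$ and $\log(1+\|\mathbf w^k\|)=o(\log(1/E_k))$.

Condition (D) is the sufficient-decrease condition of Armijo (1966). The monotonicity proof of Wang et al. rests on an estimate of this form. Condition (G) replaces their boundedness assumption and allows, for example, growth like any power of $\log(1/E_k)$.

**Theorem 4.1.** *Let $\{\mathbf w^k\}$ be generated by (4), with any width $n$, any $\eta>0$ and any initial weights. Put*

$$
A_*=\frac{\Gamma(2-\alpha)\,\alpha^\alpha}{\eta\,(2n)^{1+\alpha}}.
$$

**(i)** *If $0<\alpha<1$ and (D) holds, then $\limsup_{k\to\infty}k^\alpha E_k\ge\rho A_*$.*

**(ii)** *With no assumption on the run,*

$$
\limsup_{k\to\infty}k^\alpha E_k\ge A_*\quad\text{if }\ \tfrac79\le\alpha<1,
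\qquad
\limsup_{k\to\infty}kE_k=\infty\quad\text{if }\ \tfrac12<\alpha<1 .
$$

**(iii)** *If $0<\alpha<1$ and (G) holds, then $-c_k/\log(1/E_k)$ converges to a finite limit $\mu\ge1/(2n)$. Moreover, for every $\epsilon>0$,*

$$
E_k\ge k^{-\alpha-\epsilon}\qquad\text{for all large }k.
$$

The corresponding statement for ordinary BP is obtained by applying the normalized-margin argument of Lyu and Li (2020) to the output layer. We include it so that both algorithms are compared on the same model.

**Proposition 4.2.** *Let $\{\mathbf w^k\}$ be generated by (3). There is $\bar E>0$, depending on the data, $n$ and $\eta$, such that $E_k=O(1/k)$ whenever some iterate satisfies*

$$
E\le\bar E,\qquad 1+\|\mathbf u\|\le E^{-1/4}. \tag{5}
$$

*In particular, $E_k=O(1/k)$ if (G) holds, or if $E_k\to0$ and (D) holds.*

Thus, if a run of (3) and a run of (4) on the same training set both satisfy (G), the fractional error is eventually larger by a factor of at least $k^{1-\alpha-o(1)}$. This holds for any choice of the two learning rates and widths.

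**Remark 4.3.** The proof of Theorem 4.1(i) uses only Lemma A.1 and (D). It therefore applies to logistic networks of any depth, with biases and several outputs, including one-hot classification. In that case $n$ counts the weights, bias included, that feed an output neuron having a target $0$. It also applies if the multipliers of $\partial_aE$ in (4) are replaced by smaller nonnegative ones. This covers layerwise minima as terminals and all learning-rate schedules bounded by $\eta$.

## 5. An example with an exact rate

Take $p=1$, $n=3$ and the two samples

$$
(x^1,O^1)=(1,0),\qquad (x^2,O^2)=(-1,1). \tag{6}
$$

**Theorem 5.1.** *For every $\alpha\in(0,1)$ and $\eta>0$, there is a nonempty open set of initial weights for (6) with the following properties.*

**(i)** *The run of (4) has strictly decreasing error, satisfies (G), and satisfies (D) for every $\rho<1$. Moreover,*

$$
\lim_{k\to\infty}k^\alpha E_k=\frac{\Gamma(2-\alpha)}{\eta}\Big(\frac\alpha4\Big)^\alpha. \tag{7}
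$$

**(ii)** *The run of (3) with the same initial weights and learning rate has $E_k=O(1/k)$.*

The limit in (7) equals $6(3/2)^\alpha A_*<9A_*$. So neither the exponent $\alpha$ nor the factor $1/\eta$ in Theorem 4.1 can be improved in general. On this example, reaching error $\epsilon$ takes $\Theta(\epsilon^{-1/\alpha})$ fractional steps and $O(\epsilon^{-1})$ ordinary steps.

In the construction, $u_1$ and $u_2$ take turns as the smallest weight. At each step one is frozen and the other jumps over it. Their distance, measured in units of $(\eta E/\Gamma(2-\alpha))^{1/\alpha}$, asymptotically follows the map

$$
T(\xi)=2\xi^{1-\alpha}-\xi . \tag{8}
$$

Since $T(1)=1$ and $T'(1)=1-2\alpha$, this alternation is stable for every $\alpha\in(0,1)$.

## 6. Conclusions

For logistic classifiers with a target $0$, no extension of the convergence theorem of Wang et al. that retains sufficient decrease can give an error of $o(k^{-\alpha})$, on any training set. At their preferred order $7/9$, no run achieves it at all. The exponent is attained on a two-sample problem, where ordinary BP is polynomially faster.

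These statements are asymptotic and concern the batch training error. They do not contradict accuracies measured after a fixed number of epochs. Parts (i) and (ii) of Theorem 4.1 bound the error along a subsequence, and the bound at every late iteration needs (G). The threshold $7/9$ comes from our growth estimates. We do not know whether the $k^{-\alpha}$ bound holds for all orders without (D) or (G).

## Appendix

Put $\beta=1-\alpha$ and $h=\eta/\Gamma(2-\alpha)$. At a weight vector $\mathbf w$, write

$$
L=\log(1/E),\quad U=1+\|\mathbf u\|,\quad b=-\min_aw_a,\quad d_a=w_a+b,\quad \mathbf g=\nabla E .
$$

We call $d_a\ge0$ the *gap* of $w_a$. Both algorithms take steps $\Delta_a=-h_ag_a$, with $h_a=\eta$ for (3) and $h_a=hd_a^\beta$ for (4). Thus $Q=\sum_ah_ag_a^2=\sum_a|g_a\Delta_a|$. Set

$$
q=Q/E,\qquad H=\max_ah_a,\qquad \Lambda=HU^2E,\qquad \delta_k=b_{k+1}-b_k .
$$

Note that $\|\Delta\|^2\le HQ$. The letter $C$ denotes positive constants independent of the iteration.

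With $z_j=(2O^j-1)\zeta^j$ and $\ell(z)=\frac12\sigma(-z)^2$, we have

$$
E=\sum_j\ell(z_j),\qquad \ell'=-2\sigma\ell,\qquad |\ell''|\le4\ell. \tag{9}
$$

**Lemma A.1.**

(a) *For every $\mathbf w$, $E\ge\frac18e^{-2n\max(b,0)}$.*

(b) *In a step of (4), a weight $w_a$ can land below $c_k$ only if $g_a>0$, and then by at most $(hg_a)^{1/\alpha}$. Moreover,*

$$
0\le\delta_k\le(h\|\mathbf g^k\|)^{1/\alpha},\qquad \delta_k^{1+\alpha}\le hQ_k. \tag{10}
$$

*Proof.* (a) A sample with target $0$ has $\zeta^j\ge-n\max(b,0)$. Now use $\sigma(-t)\ge\frac12e^{-t}$ for $t\ge0$.

(b) The smallest weight does not move, so $\delta_k\ge0$. Suppose $w_a$ lands below $c_k$, and put $t=-\Delta_a>d_a$. Then $g_a>0$ and

$$
t\le hd_a^\beta g_a\le ht^\beta g_a .
$$

Hence $t^\alpha\le hg_a$ and $t^{1+\alpha}\le hg_at\le hQ_k$. The weight lands at most $t$ below $c_k$. If $\delta_k>0$, apply this to the new smallest weight to obtain (10). ∎

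**Lemma A.2.** *For every $\mathbf w$,*

$$
|\partial_{u_i}E|\le2E,\qquad\|\nabla E\|\le CUE,\qquad\|\nabla^2E\|\le CU^2E. \tag{11}
$$

*For either algorithm, if $\Lambda_k$ is sufficiently small, then $U_k\|\Delta^k\|\le C\Lambda_k$, $q_k\le C\Lambda_k$, and*

$$
E_k-E_{k+1}=(1+O(\Lambda_k))Q_k,\qquad L_{k+1}-L_k=(1+O(\Lambda_k))q_k. \tag{12}
$$

*The constants depend only on $n$ and the data.*

*Proof.* We have $|\partial_{u_i}z_j|\le1$, $\|\nabla z_j\|\le CU$ and $\|\nabla^2z_j\|\le CU$. With (9), these give (11). Consequently $U\|\Delta\|\le UH\|\mathbf g\|\le C\Lambda$ and $Q\le H\|\mathbf g\|^2\le C\Lambda E$.

For small $\Lambda_k$ we have $U_k\|\Delta^k\|\le1$. Along the step, $U\le2U_k$ and $\|\nabla\log E\|\le CU_k$, so $E\le CE_k$. The second-order Taylor remainder is therefore at most $CU_k^2E_k\|\Delta^k\|^2\le C\Lambda_kQ_k$ in absolute value. This proves the first formula in (12). The second follows by taking logarithms and using $q_k\le C\Lambda_k$. ∎

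**Lemma A.3.** *If $E\le1/8$, then $-\mathbf u\cdot\nabla_{\mathbf u}E\ge(L-3)E$.*

*Proof.* Put $t=L-\log8\ge0$. From $\ell(z_j)\le E$ we get $\sigma(-z_j)\le\frac12e^{-t/2}$. Hence $z_j\ge0$, and then $2z_j\ge t$. Since $z_j$ is linear in $\mathbf u$,

$$
-\mathbf u\cdot\nabla_{\mathbf u}E=\sum_j2z_j\sigma(z_j)\ell(z_j)
\ge t\big(1-\tfrac12e^{-t/2}\big)E\ge(t-e^{-1})E\ge(L-3)E .\qquad∎
$$

### Proof of Theorem 4.1(i)

We may assume that the upper limit is finite. Let $A$ exceed it. Choose $k_0\ge1$ so that $E_k\le Ak^{-\alpha}$ and the inequality in (D) hold for $k\ge k_0$. By Lemma A.1(a),

$$
b_N\ge\frac{\alpha}{2n}\log N-O(1). \tag{13}
$$

Summation by parts gives

$$
\sum_{k=k_0}^{N-1}k^\alpha(E_k-E_{k+1})
\le k_0^\alpha E_{k_0}+\sum_{k=k_0+1}^{N-1}\big(k^\alpha-(k-1)^\alpha\big)E_k
\le\alpha A\log N+O(1).
$$

By (10) and (D), $\delta_k^{1+\alpha}\le(h/\rho)(E_k-E_{k+1})$. Hölder's inequality now yields

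$$
b_N-b_{k_0}
\le\Big(\sum_{k=k_0}^{N-1}k^\alpha\delta_k^{1+\alpha}\Big)^{\frac1{1+\alpha}}
\Big(\sum_{k=k_0}^{N-1}\frac1k\Big)^{\frac\alpha{1+\alpha}}
\le\Big[\Big(\frac{h\alpha A}{\rho}\Big)^{\frac1{1+\alpha}}+o(1)\Big]\log N .
$$

Comparison with (13) gives $h\alpha A/\rho\ge(\alpha/(2n))^{1+\alpha}$, that is, $A\ge\rho A_*$. ∎

### Proof of Theorem 4.1(ii)

Let $\alpha>1/2$, and suppose that $E_k=O(k^{-s})$, where $s=1$ or $s=\alpha$. Then

$$
\sum_{\nu<k}E_\nu\le k^{1-s+o(1)},\qquad\sum_{\nu<k}E_\nu^{1/\alpha}\le k^{o(1)} .
$$

Put $\bar U_k=\max_{\nu\le k}U_\nu$. By (10) and (11), $|b_\nu|\le k^{o(1)}\bar U_k^{1/\alpha}$ for $\nu\le k$. The gaps of the output weights obey a bound of the same form. An output weight with gap $d$ moves by at most $2hd^\beta E_\nu$. Summing these steps gives $\bar U_k\le k^{1-s+o(1)}\bar U_k^{\beta/\alpha}$. Since $\beta<\alpha$,

$$
\bar U_k\le k^{\frac{\alpha(1-s)}{2\alpha-1}+o(1)}. \tag{14}
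$$

**Case 1: $s=1$.** By (10), (11) and (14), $\delta_k\le k^{-1/\alpha+o(1)}$, which is summable. So $b_k$ is bounded, and Lemma A.1(a) contradicts $E_k\to0$. This proves $\limsup kE_k=\infty$.

**Case 2: $s=\alpha\ge7/9$.** Put $\bar W_k=1+\max_{\nu\le k}\|\mathbf w^\nu\|$. All gaps up to time $k$ are at most $2\bar W_k$. Summing the steps and using (11) gives $\bar W_k\le C\bar W_k^\beta\bar U_kk^\beta$, so $\bar W_k\le C(\bar U_kk^\beta)^{1/\alpha}$. With (14),

$$
\Lambda_k\le C\bar W_k^\beta\bar U_k^2k^{-\alpha}
\le Ck^{-\frac{2\alpha-1}{\alpha}}\,\bar U_k^{\frac{1+\alpha}{\alpha}}
\le k^{-\frac{\alpha^3+4\alpha^2-5\alpha+1}{\alpha(2\alpha-1)}+o(1)} .
$$

The cubic in the exponent equals $1/729$ at $\alpha=7/9$ and increases on $[7/9,1]$. Hence $\Lambda_k\to0$. By (12), condition (D) holds for every $\rho<1$, and part (i) gives $\limsup k^\alpha E_k\ge A_*$.

If $E_k$ is not $O(k^{-\alpha})$, this upper limit is infinite and the claim also holds. ∎

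### Proof of Theorem 4.1(iii)

The difficulty is that the terminal might fall far in advance and leave room for a long fast phase. We exclude this by showing that $b/L$ is almost nonincreasing. The ratio $L/b$ plays the role of the normalized margin of Lyu and Li (2020). Their argument needs a correction here, because weights at the terminal do not move.

By (G), the quantities $U_k$, $H_k$, $|b_k|$ and all gaps are at most $e^{o(L_k)}$. Thus $\Lambda_k\le e^{-L_k+o(L_k)}$. By Lemma A.2, after discarding finitely many steps, $L_k$ is nondecreasing and tends to infinity with increments tending to zero.

For a large integer $m$, let $k_m$ be the first index with $L_k\ge m$. Put

$$
I_m=\{k:k_m\le k<k_{m+1}\},\qquad B_m=b_{k_m}.
$$

On $I_m$ we have $m\le L_k<m+1$. Lemma A.1(a) gives $b_k\ge B_m\ge(m-\log8)/(2n)\ge1$.

Below, the index $i$ refers to the output weight $u_i$. Put $\pi_i=\partial_{u_i}\log E$, so that $|\pi_i|\le2$. Uniformly for $k\in I_m$,

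$$
\begin{aligned}
&\Lambda_k,\ q_k\le e^{-m+o(m)}, &&\delta_k\le e^{-m/\alpha+o(m)},\\
&|\pi_i^{k+1}-\pi_i^k|\le e^{-m/2+o(m)}\sqrt{q_k},\qquad
&&(d_i^k)^{\beta/2}|\pi_i^k|\le Ce^{m/2}\sqrt{q_k}.
\end{aligned} \tag{15}
$$

The first row follows from Lemmas A.1 and A.2. The third bound uses $\|\nabla^2\log E\|\le CU^2$ and $\|\Delta\|^2\le HEq$. The fourth uses $q\ge hEd_i^\beta\pi_i^2$.

For the block $I_m$, define

$$
\tau=e^{-\beta^2m/4},\qquad\phi_i^k=\max(\pi_i^k-\tau,0),\qquad\tilde d_i^k=\min(d_i^k,e^{-m}),
$$

for $k_m\le k\le k_{m+1}$. All estimates below are for large $m$.

**Step 1.** Substitute $u_i=d_i-b$ in Lemma A.3 and multiply by $\delta_k/b_k$. Since $b_k\ge1$,

$$
(m-3)\frac{\delta_k}{b_k}\le\delta_k\sum_i(\phi_i^k+\tau)+\delta_k\sum_id_i^k|\pi_i^k| .
$$

By (15), the last term is at most

$$
e^{m/2+o(m)}\delta_k\sqrt{q_k}\le e^{-\beta m/(2\alpha)+o(m)}\sqrt{\delta_kq_k}\le\tau(\delta_k+q_k).
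$$

Therefore

$$
(m-3)\frac{\delta_k}{b_k}\le\sum_i\phi_i^k\delta_k+C\tau(\delta_k+q_k). \tag{16}
$$

**Step 2.** We claim that

$$
\phi_i^k\delta_k\le|\pi_i^k\Delta_i^k|+\phi_i^{k+1}\tilde d_i^{k+1}-\phi_i^k\tilde d_i^k+\tau(\delta_k+q_k). \tag{17}
$$

This is clear if $\phi_i^k=0$. Otherwise $\pi_i^k>\tau$, so $\Delta_i^k\le0$ and $d_i^{k+1}-d_i^k=\delta_k-|\Delta_i^k|$. We first show that

$$
\tilde d_i^{k+1}-\tilde d_i^k\ge\delta_k-|\Delta_i^k|. \tag{18}
$$

If the right side is nonpositive, (18) holds because truncation is 1-Lipschitz. If it is positive, then $h(d_i^k)^\beta E_k\tau<\delta_k$, and so

$$
d_i^k\le e^{-(1/\alpha-\beta/4)m+o(m)} .
$$

Since $1/\alpha-\beta/4>1$, both $d_i^k$ and $d_i^{k+1}\le d_i^k+\delta_k$ are below $e^{-m}$. Then (18) is an equality.

Multiplying (18) by $\phi_i^k\le\pi_i^k$ gives (17), with $(\phi_i^k-\phi_i^{k+1})\tilde d_i^{k+1}$ in place of the last term. To bound this quantity, note that $\tilde d_i^{k+1}\le\tilde d_i^k+\delta_k$ and, by (15),

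$$
\tilde d_i^k\le e^{-m/2}(d_i^k)^{\beta/2}\le C\sqrt{q_k}/\tau .
$$

Using (15) once more,

$$
|\phi_i^k-\phi_i^{k+1}|\,\tilde d_i^{k+1}\le e^{-m/2+o(m)}(q_k/\tau+\delta_k)\le\tau(q_k+\delta_k).
$$

This proves (17).

**Step 3.** Insert (17) into (16). We have $\sum_i|\pi_i^k\Delta_i^k|\le q_k$. Also $C\tau\delta_k\le\delta_k/b_k$, because $b_k\le e^{o(m)}$. On summing over $I_m$, the products $\phi_i\tilde d_i$ telescope and contribute at most $2ne^{-m}$. By (12) and (15), $\sum_{k\in I_m}q_k\le1+\tau$. Hence

$$
\log\frac{B_{m+1}}{B_m}\le\sum_{k\in I_m}\frac{\delta_k}{b_k}\le\frac{1+C\tau}{m-4}\le\log\frac{m+1}{m}+\frac C{m^2}.
$$

So $\log(B_m/m)$ is nonincreasing up to summable errors. It is bounded below, and therefore converges. Thus $B_m/m\to\mu$ for some finite $\mu\ge1/(2n)$. Since $B_m\le b_k\le B_{m+1}$ on $I_m$, we also have $b_k/L_k\to\mu$.

**Step 4.** Fix $t\in(0,1)$. For large $m$, Step 3 gives $B_m-B_{\lceil tm\rceil}\ge1$. By (15), each step between these two times has $\delta_k\le e^{-tm/\alpha+o(m)}$. It follows that $k_m\ge e^{tm/\alpha-o(m)}$.

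For $k\in I_m$ we have $k\ge k_m$ and $L_k<m+1$, so $\limsup_k L_k/\log k\le\alpha/t$. Letting $t\to1$ completes the proof. ∎

### Proof of Proposition 4.2

Suppose $L_k\ge9$. Lemma A.3 gives

$$
\|\nabla_{\mathbf u}E\|\ge(L-3)E/U. \tag{19}
$$

For (3) we have $Q_k\ge\|\nabla_{\mathbf u}E\|\,\|\mathbf u^{k+1}-\mathbf u^k\|$. Hence $\log(U_{k+1}/U_k)\le q_k/(L_k-3)$.

Suppose also that $E_k-E_{k+1}\ge\rho_kQ_k$ with $\rho_k>0$. Then $\rho_kq_k\le t_k:=\min(1,L_{k+1}-L_k)$. Since $t_k/(L_k-4)\le\int_{L_k}^{L_{k+1}}ds/(s-5)$,

$$
\log\frac{U_{k+1}}{U_k}\le\frac{L_k-4}{\rho_k(L_k-3)}\,\log\frac{L_{k+1}-5}{L_k-5}. \tag{20}
$$

If (5) holds at time $k$, then $\Lambda_k\le\eta e^{-L_k/2}$. For small enough $\bar E$, (12) allows the choice $\rho_k=(L_k-4)/(L_k-3)$. Then $L$ does not decrease in this step, and by (20), $U/(L-5)$ does not increase. The function $(L-5)e^{-L/4}$ decreases for $L\ge9$, so (5) also holds at time $k+1$.

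By induction, $U_k/(L_k-5)$ stays bounded. Now (19) gives $E_k-E_{k+1}\ge E_k^2/C$. Thus $1/E_{k+1}-1/E_k\ge1/C$, and $E_k=O(1/k)$.

Condition (G) implies (5) for large $k$. If instead $E_k\to0$ and (D) holds, then (20) with $\rho_k=\rho$ gives $U_k=O(L_k^{1/\rho})$, which again implies (5) for large $k$. ∎

### Proof of Theorem 5.1

Since $|T'(1)|<1$ for the map (8), there are $\kappa\in(0,\frac12)$ and $\lambda\in(0,1)$ such that $|T(\xi)-1|\le\lambda|\xi-1|$ whenever $|\xi-1|\le\kappa$. In this proof put

$$
b=-\min(u_1,u_2),\quad\varepsilon=(hE)^{1/\alpha},\quad\xi=|u_1-u_2|/\varepsilon,\quad S=u_1+u_2+u_3 .
$$

Let $\Omega$ be the set of weights satisfying

$$
\begin{gathered}
b\ge b_*,\qquad|\xi-1|\le\kappa,\qquad\tfrac12\log b\le S\le b,\\
2\log b\le v_1,v_2\le b^2,\qquad 2\log b\le-v_3\le b .
\end{gathered} \tag{21}
$$

Here $b_*$ is a sufficiently large constant depending on $\alpha$ and $\eta$. Asymptotic notation refers to $b\to\infty$, uniformly on $\Omega$. A superscript $+$ denotes the value after one step of (4).

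**Step 1: estimates on $\Omega$.** Since $E\le1$, we have $|u_1-u_2|=O(1)$. Hence $u_1,u_2=-b+O(1)$ and $b\le u_3\le3b$. In particular, $-b$ is the smallest weight, in agreement with the earlier notation.

The numbers $\sigma(-v_1)$, $\sigma(-v_2)$ and $\sigma(v_3)$ are at most $b^{-2}$. Together with $\sigma(t)+\sigma(-t)=1$, this gives

$$
z_1=2b-|u_1-u_2|+O(1/b),\qquad z_2=z_1+S .
$$

It follows that $E=o(1)$, and therefore $|u_1-u_2|=o(1)$. With $P_j=-\ell'(z_j)>0$, we obtain

$$
E=(\tfrac12+o(1))e^{-4b},\quad P_1=(2+o(1))E,\quad P_2=(1+o(1))e^{-2S}P_1,\quad\varepsilon=o(E/b). \tag{22}
$$

The partial derivatives are

$$
\partial_{u_i}E=P_1\sigma(v_i)-P_2\sigma(-v_i),\qquad\partial_{v_i}E=(P_1+P_2)\,u_i\,\sigma'(v_i). \tag{23}
$$

All weights are $O(b^2)$, so $\Lambda=o(1)$. Lemma A.2 gives $\|\Delta\|=o(1)$ and $E^+=(1+o(1))E$.

**Step 2: $\Omega$ is invariant.** For $i=1,2$, (22) and (23) give $\partial_{u_i}E=(2+o(1))E$. The lower of $u_1,u_2$ stays fixed. The upper one has gap $\xi\varepsilon$ and moves down by $(2\xi^\beta+o(1))\varepsilon$. Therefore

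$$
\delta:=b^+-b=|u_1^+-u_2^+|=(T(\xi)+o(1))\varepsilon,\qquad\xi^+=T(\xi)+o(1). \tag{24}
$$

For large $b_*$, this gives $\varepsilon/2\le\delta\le2\varepsilon$ and $|\xi^+-1|\le\kappa$. It also shows that $Q>0$, so $E^+<E$ by (12).

In the remaining inequalities of (21), each lower bound rises by at most $\delta$ and each upper bound rises by at least $\delta$. Since $\|\Delta\|$ and $\delta$ are $o(1)$, any inequality with slack at least $1$ is preserved. We check the other cases. By (23), each $|v_i|$ is nondecreasing.

- If $|v_i|\le2\log b+1$, the gap of $v_i$ is at least $1$ and $|\partial_{v_i}E|\ge E/(Cb)$. By (22), $|v_i|$ grows by more than $\delta$.
- If $v_i\ge b^2-1$ for $i=1$ or $2$, its step is at most $e^{-b^2+O(\log b)}<\delta$.
- We always have $0<\partial_{v_3}E\le CE/b$. By Lemma A.1(b), $v_3^+\ge-b-o(\varepsilon)>-b^+$.
- If $S\le\frac12\log b+1$, then $P_2\ge P_1/(Cb)$ while $\sigma(v_3)\le b^{-2}$. So $u_3$ grows by at least $E/(Cb)$. The sum $u_1+u_2$ falls by only $O(\varepsilon)$, and $S$ grows by more than $\delta$.
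- If $S\ge b-1$, then $P_2\le Ce^{-2b}P_1$ while $\sigma(v_3)\ge\frac12e^{-b}$. So $\partial_{u_3}E>0$, and $S$ decreases.

Hence $\mathbf w^+\in\Omega$.

**Step 3: $\Omega$ has an interior point.** For large $b>b_*$ and $t\in[0,1]$, take

$$
\mathbf u=(-b,\,-b+t,\,5b/2),\qquad v_1=v_2=-v_3=b/2 .
$$

The error at these points is $o(1)$, uniformly in $t$. The continuous function $t-(hE)^{1/\alpha}$ is therefore negative at $t=0$ and positive at $t=1$. At one of its zeros, $\xi=1$ and every inequality in (21) is strict. We take the interior of $\Omega$ as the open set in the theorem.

**Step 4: the rate.** Along a run in $\Omega$ we have $\delta_k\ge e^{-4b_k/\alpha}/C$, so $b_k\to\infty$. By (21) and (22), $\|\mathbf w^k\|=O(L_k^2)$, which gives (G). Since $\Lambda_k\to0$, (12) gives (D) for every $\rho<1$.

By (24), $|\xi_{k+1}-1|\le\lambda|\xi_k-1|+o(1)$, so $\xi_k\to1$. Thus $\delta_k=(1+o(1))(h/2)^{1/\alpha}e^{-4b_k/\alpha}$, and

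$$
e^{4b_{k+1}/\alpha}-e^{4b_k/\alpha}\longrightarrow\frac4\alpha\Big(\frac h2\Big)^{1/\alpha}.
$$

Summing gives $e^{4b_k}\sim\frac h2(4k/\alpha)^\alpha$. By (22), $E_k\sim h^{-1}(\alpha/(4k))^\alpha$, which is (7).

Finally, on $\Omega$ we have $U=O(b)$ and $E=(\frac12+o(1))e^{-4b}$. So (5) holds there when $b_*$ is large, and Proposition 4.2 gives part (ii). ∎
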